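\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hau}{\mathcal{H}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cn}[1]{/\hspace{-0.1cm}/#1/\hspace{-0.1cm}/}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Global inversion without convexity]{Global inversion on Finsler manifolds without convexity of the generalized differential}
\author{Claude}
\date{Autonomous unpublished manuscript}

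\begin{abstract}
Jaramillo, Madiedo and S\'anchez-Gonz\'alez proved a covering theorem for locally Lipschitz mappings between Finsler manifolds whose Clarke differential has maximal rank and satisfies the Hadamard integral condition. We remove the convex hull from both hypotheses. The integral condition is needed only for the almost everywhere defined differential, and maximal rank can be replaced by the possibility of translating the local range of the differential to infinity, along some path, through invertible maps. The result holds for continuous mappings of class $W^{1,n}_{\loc}$, and fails for every exponent $p<n$. For Lipschitz mappings of surfaces we show that the new hypothesis is a topological one: it holds if and only if the rank-one convex hull of the limiting differentials has maximal rank and does not wind around the origin.
\end{abstract}

\maketitle

\section{Introduction}

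For a linear map $B$ between normed spaces, let $\cn{B}=\inf_{\|v\|=1}\|Bv\|$ be its co-norm. By a theorem of Hadamard \cite{Had}, a $C^1$ mapping $f:\R^n\to\R^n$ is a diffeomorphism as soon as
$$
\cn{df(x)}\ge m(|x|)\qquad\text{and}\qquad\int_0^\infty m(t)\,dt=\infty
$$
for some positive continuous function $m$. The theorem was carried over to Banach spaces by John \cite{John} and Plastock \cite{Pla}, among others, and to local homeomorphisms of metric spaces by Gut\'u and Jaramillo \cite{GJ}. For nonsmooth mappings, local invertibility becomes part of the problem. The winding map $z\mapsto z^2/|z|$ of the plane is Lipschitz, with Jacobian $2$ and co-norm $1$ away from the origin, and yet it is not injective near the origin. Pourciau \cite{Pou} excluded such behavior by means of the inverse function theorem of Clarke \cite{Cla}, which asks that the convex hull $\partial f(x)$ of the limiting differentials at $x$ consist of invertible maps. Jaramillo, Madiedo and S\'anchez-Gonz\'alez \cite[Theorem 4.3]{JMS} then proved that a locally Lipschitz mapping between connected Finsler manifolds of equal dimension, with complete domain, is a covering map if $\partial f(x)$ has maximal rank at every point and its co-norm satisfies the integral condition. The later extensions to pseudo-Jacobians \cite{JMS2,JLM,GJ2} also rest on the invertibility of all the elements of a convex hull.

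Several local inversion theorems avoid convexity. Some of them require a special structure, such as tameness \cite{FKP} or piecewise smoothness \cite{PS}. Others require second derivatives in $L^2$ \cite{HK} or small distortion \cite{KLT}. The closest to our work are those of Kovalev and Onninen \cite{KO} and of Kovalev, Onninen and Rajala \cite{KOR}. By the latter, a nonconstant $W^{1,n}_{\loc}$ mapping with locally integrable inner distortion is a local homeomorphism if, for some $\delta>-1$,
\begin{equation}\label{eq:KO}
\langle df(x)v,v\rangle\ge\delta\,|df(x)v|\,|v|\qquad\text{for almost every $x$ and every $v$.}
\end{equation}

Our aim is to free the covering theorem of \cite{JMS} from convexity, without imposing any additional structure on the mapping. We call a set of linear maps \emph{free} if it can be translated to infinity, along some path, while keeping a positive co-norm. Theorem \ref{thm:main} states that a continuous $W^{1,n}_{\loc}$ mapping is a covering map if $df$ satisfies the integral condition almost everywhere and has locally free range. The second requirement may even fail on a set which, together with its image, has zero $(n-2)$-dimensional measure. In the presence of the integral condition, both Clarke's hypothesis and \eqref{eq:KO} are cases in which the path is a half-line. The Sobolev exponent and the size of the exceptional set are sharp.

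For locally Lipschitz mappings of surfaces we determine exactly when such a path exists. Let $\partial_{rc}f(x)\subset\partial f(x)$ be the rank-one convex hull of the essential limiting differentials. We prove that a path exists if and only if $\partial_{rc}f(x)$ has maximal rank and, for one nonzero vector $v$, the plane set $\partial_{rc}f(x)v$ does not separate $0$ from infinity. Thus, in dimension two, convexity in the theorems of Clarke, Pourciau and \cite{JMS} can be replaced by rank-one convexity and a topological condition, and the latter cannot be omitted (Theorem \ref{thm:surf} and Example \ref{ex:wind}). We do not claim an analogous characterization in higher dimensions.

Section 2 introduces free sets and the essential differential. Section 3 contains the characterization in dimension two. In Section 4 we prove the local and global inversion theorems, and we give examples which separate them from the earlier criteria and show their sharpness.

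\section{Essential differential on smooth manifolds}

Throughout the paper $n\ge2$, and manifolds have no boundary. Let $X$ and $Y$ be normed spaces of dimension $n$. For $K\subset\mathcal L(X,Y)$ we put $\cn{K}=\inf_{B\in K}\cn{B}$, and we say that $K$ has maximal rank if all its elements are invertible. The co-norm is a $1$-Lipschitz function for the operator norm.

\begin{defn}\label{def:free}
A nonempty set $K\subset\mathcal L(X,Y)$ is \textbf{free} if there is a continuous path $(A_t)_{t\ge0}$ in $\mathcal L(X,Y)$ such that
$$
A_0=0,\qquad \lim_{t\to\infty}\cn{A_t}=\infty,\qquad \cn{K+A_t}>0\quad\text{for every }t\ge0 .
$$
\end{defn}

Freeness does not depend on the norms, passes to subsets, and is preserved by linear isomorphisms of $X$ and $Y$. If $K$ is compact, the last requirement just says that each $K+A_t$ has maximal rank.

\begin{lem}\label{lem:free}
Let $K\subset\R^{n\times n}$ be nonempty.
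\begin{enumerate}
\item If $K$ is free, with path $(A_t)$, then $\det(B+A_t)$ has the same sign for all $B\in K$ and $t\ge0$. This is also the sign of $\det A_t$ for large $t$.
\item If $K$ is compact and free, then some neighborhood of $K$ is free.
\item If $K$ is compact, convex and of maximal rank, then $K$ is free.
\item If $\cn{K}>0$ and there is $\delta>-1$ with $\langle Bv,v\rangle\ge\delta|Bv||v|$ for all $B\in K$ and $v\in\R^n$, then $K$ is free.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For fixed $B$ the sign does not depend on $t$. Once $\cn{A_t}>\|B\|$, the matrices $sB+A_t$, $0\le s\le1$, are invertible, so the sign is that of $\det A_t$, which is eventually constant.

(2) The function $t\mapsto\cn{K+A_t}$ is continuous, positive and tends to infinity. It therefore has a lower bound $c>0$, and the same path works for the $c/2$-neighborhood of $K$.

(3) Take $A_t=tB_0$ with $B_0\in K$. Then $K+A_t\subset(1+t)K$.

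(4) We may assume $\delta\le0$. Take $A_t=tI$ and note that $|Bv+tv|^2\ge(1-\delta^2)|Bv|^2$.
\end{proof}

Let $M$ and $N$ be $C^1$ manifolds of dimension $n$. We write $f\in W^{1,n}_{\loc}(M,N)$ if $f:M\to N$ is \emph{continuous} and its local representatives $F=\psi\circ f\circ\varphi^{-1}$ are of class $W^{1,n}_{\loc}$. Then $df(x)\in\mathcal L(T_xM,T_{f(x)}N)$ is defined almost everywhere. Locally Lipschitz mappings belong to this class. The essential range $[dF]_\Omega$ is the smallest closed set of matrices which contains $dF(z)$ for almost every $z\in\Omega$.

\begin{defn}
A mapping $f\in W^{1,n}_{\loc}(M,N)$ is \textbf{free at} $x$ if there are charts $(U,\varphi)$ at $x$ and $(V,\psi)$ at $f(x)$, with $f(U)\subset V$, for which $[dF]_{\varphi(U)}$ is free.
\end{defn}

The points at which $f$ is free form an open set. For Lipschitz mappings the condition can be read in the tangent spaces at $x$ and $f(x)$.

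\begin{defn}
If $f$ is Lipschitz near $x$, its \textbf{essential differential} at $x$ is
$$
\partial_ef(x)=d\psi(f(x))^{-1}\circ\Big(\bigcap_{r>0}[dF]_{B(\varphi(x),r)}\Big)\circ d\varphi(x).
$$
\end{defn}

This set is nonempty and compact. It does not depend on the charts, by the chain rule and the continuity of the differentials of the transition maps. Its elements are limits of differentials, so it is contained in the Clarke differential $\partial f(x)$ of \cite{JMS}.

\begin{prop}\label{prop:ess}
Let $f$ be Lipschitz near $x$. Then $f$ is free at $x$ if and only if $\partial_ef(x)$ is free. This is the case, in particular, when $\partial f(x)$ has maximal rank.
\end{prop}

\begin{proof}
The compact sets $[dF]_{B(\varphi(x),r)}$ contain their intersection, and for small $r$ they lie in any given neighborhood of it. Apply Lemma \ref{lem:free}(2) and (3).
\end{proof}

\section{Rank-one convex differential on surfaces}

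A function $\phi:\R^{2\times2}\to\R$ is rank-one convex if it is convex on each line whose direction has rank one. Such functions are continuous. The rank-one convex hull of a compact set $K$ is
$$
K^{rc}=\{P:\ \phi(P)\le\max\nolimits_K\phi\ \text{ for every rank-one convex }\phi\}.
$$
It is compact, $K\subset K^{rc}\subset\co K$, and $(K^{rc})^{rc}=K^{rc}$. The construction commutes with linear changes of coordinates in the source and in the target, so the following definition makes sense.

\begin{defn}
Let $M$ and $N$ be $C^1$ surfaces and let $f:M\to N$ be Lipschitz near $x$. The \textbf{rank-one convex differential} of $f$ at $x$ is $\partial_{rc}f(x)=(\partial_ef(x))^{rc}$.
\end{defn}

\begin{lem}\label{lem:conn}
The set $\partial_{rc}f(x)$ is connected.
\end{lem}

\begin{proof}
Kirchheim and Sz\'ekelyhidi \cite{KS} proved that, if $\Omega\subset\R^2$ is a domain and $F:\Omega\to\R^2$ is Lipschitz, then $([dF]_\Omega)^{rc}$ is connected. If compact sets $K_j$ decrease to $K$, then $\max_{K_j}\phi\to\max_K\phi$ for continuous $\phi$, and hence $K^{rc}=\bigcap_jK_j^{rc}$. So $\partial_{rc}f(x)$ is a decreasing intersection of compact connected sets.
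\end{proof}

Since $\pm\det$ are rank-one convex, it follows that $\partial_{rc}f(x)$ has maximal rank exactly when the determinant has a constant nonzero sign on $\partial_ef(x)$. The only other property of the hull that we need is the following known one, which is behind the degenerate $T_4$ configurations of \cite{Kir}.

\begin{lem}\label{lem:star}
Let $K=K^{rc}$, and let $P=\sum\lambda_iB_i$ be a convex combination of matrices $B_i\in K$ with $\det(B_i-P)=0$ for all $i$. Then $P\in K$. In particular, $K$ contains the segment $[B,B']$ whenever $B,B'\in K$ and $\det(B-B')=0$.
\end{lem}

\begin{proof}
If $\phi$ is smooth and rank-one convex, then $\phi(B_i)\ge\phi(P)+d\phi(P)(B_i-P)$. Averaging gives $\phi(P)\le\sum\lambda_i\phi(B_i)$. By mollification this holds for every rank-one convex $\phi$.
\end{proof}

We identify $\R^2$ with $\C$. A compact set $S\subset\C\setminus\{0\}$ \emph{surrounds the origin} if $0$ lies in a bounded component of $\C\setminus S$. By Borsuk's separation criterion \cite[Chapter VI]{HW}, $S$ does not surround the origin if and only if the argument has a continuous branch on $S$.

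\begin{thm}\label{thm:plane}
Let $K\subset\R^{2\times2}$ be a nonempty compact connected set of maximal rank with $K=K^{rc}$. The following are equivalent:
\begin{itemize}
\item[(a)] $K$ is free;
\item[(b)] for every $v\ne0$, the set $Kv$ does not surround the origin;
\item[(c)] for some $v\ne0$, the set $Kv$ does not surround the origin;
\item[(d)] the inclusion of $K$ in $GL(2,\R)$ is homotopic to a constant.
\end{itemize}
\end{thm}

\begin{proof}
Since $K$ is connected, we may assume that $\det>0$ on $K$. If (a) holds, the path $-A_tv$ joins $0$ to infinity outside $Kv$, which gives (b), and hence (c). Suppose (c). After a change of coordinates $v=e_1$, and there is a continuous function $\theta:K\to\R$ such that $\theta(B)$ is an argument of $Be_1$. Each $B\in K$ is the product of the rotation of angle $\theta(B)$ and an upper triangular matrix with positive diagonal. Deforming the angle linearly to $0$ and the triangular factor linearly to $I$, we get (d).

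Now assume (d). By homotopy lifting there is again a continuous $\theta:K\to\R$ such that $\theta(B)$ is an argument of $Be_1$. We shall extend $\theta$ to a larger set, and then obtain the path by duality.

Write $\widehat B=(B,\det B)\in\R^{2\times2}\times\R$, and consider the compact convex set $\mathcal C=\co\{\widehat B:B\in K\}$. The last coordinate is positive on $\mathcal C$. For $\xi=(P,d)\in\mathcal C$ and $B\in K$ put
$$
q(\xi)=d-\det P,\qquad h(\xi,B)=\det(B-P)+q(\xi).
$$
As the determinant is a quadratic form, $h$ is affine in $\xi$, and
\begin{gather}
\sum_i\lambda_ih(\xi,B_i)=2q(\xi)\quad\text{for every convex combination }\xi=\sum_i\lambda_i\widehat B_i,\label{eq:sum}\\
q\big((1-s)\xi+s\widehat B\big)=(1-s)^2q(\xi)+s(1-s)h(\xi,B).\label{eq:seg}
\end{gather}
Call a pair $(\xi,B)\in\mathcal C\times K$ \emph{admissible} if $q(\xi)\le0$ and $h(\xi,B)\le0$. In that case $q\le0$ on $[\xi,\widehat B]$ by \eqref{eq:seg}, so every matrix of the segment $[B,P]$ has positive determinant. Let $\Theta(\xi,B)$ be the argument of $Pe_1$ obtained by continuing $\theta(B)$ along the segment $[Be_1,Pe_1]$. The admissible pairs form a compact set, on which $\Theta$ is continuous.

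\smallskip
\noindent\emph{Step 1. If $P,B\in K$ and $\det(B-P)\le0$, then $\Theta(\widehat P,B)=\theta(P)$.}

The function $\Theta(\widehat P,B)-\theta(P)$ is continuous on the closed subset $\{\det(B-P)\le0\}$ of $K\times K$, and takes values in $2\pi\Z$. It vanishes where $\det(B-P)=0$, because then $[B,P]\subset K$ by Lemma \ref{lem:star}. Its extension by zero is thus continuous on the connected set $K\times K$, and so it vanishes identically. (Connectedness of pairs is used in a similar way by \v Sver\'ak \cite{Sve}.)

\smallskip
\noindent\emph{Step 2. $\Theta(\xi,B)$ does not depend on $B$.}

Fix $k$, and let $\Delta\subset\R^k$ be the standard simplex, with vertices $\delta_1,\dots,\delta_k$. Given $\mathbf B=(B_1,\dots,B_k)\in K^k$ and $\lambda\in\Delta$, put $\xi=\sum\lambda_i\widehat B_i$ and abbreviate $q(\xi)$, $h(\xi,B_i)$, $\Theta(\xi,B_i)$ to $q(\lambda)$, $h_i(\lambda)$, $\Theta_i(\lambda)$. Call $\mathbf B$ \emph{good} if
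$$
q(\lambda)\le0,\quad h_i(\lambda)\le0,\quad h_j(\lambda)\le0\quad\Longrightarrow\quad\Theta_i(\lambda)=\Theta_j(\lambda).
$$
Since $k$ is arbitrary and zero weights are allowed, it is enough to show that all tuples are good. Constant tuples are good. The tuples which are not good form a closed set, because $\Delta$ is compact and $\Theta_i\neq\Theta_j$ means $|\Theta_i-\Theta_j|\ge2\pi$. As $K^k$ is connected, it remains to prove that a limit $\mathbf B$ of good tuples is good. We begin with two observations about such a $\mathbf B$.

First, suppose that $q(\lambda)\le0$, $h_i(\lambda)<0$ and $h_j(\lambda)<0$. By \eqref{eq:seg}, all three inequalities are strict at $(1-s)\lambda+s\delta_i$ for small $s>0$. There they persist for the good tuples close to $\mathbf B$. Passing to the limit in the tuple, and then in $s$, we obtain $\Theta_i(\lambda)=\Theta_j(\lambda)$. Consequently, on the set
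$$
R=\{\lambda\in\Delta:\ q(\lambda)\le0,\ \min\nolimits_lh_l(\lambda)<0\},
$$
which is relatively open in $\{q\le0\}$, there is a continuous function $\Theta_*$ that agrees with $\Theta_l$ wherever $h_l<0$.

Second, call $\lambda$ \emph{critical} if $q(\lambda)\le0$ and $h_l(\lambda)\ge0$ for all $l$ with $\lambda_l>0$. The vertices of $\Delta$ and the points of $\{q\le0\}\setminus R$ are critical. At a critical point, \eqref{eq:sum} forces $q(\lambda)=0$, and $h_l(\lambda)=0$ whenever $\lambda_l>0$. Hence $P=\sum\lambda_lB_l$ satisfies $\det(B_l-P)=0$ for these $l$. By Lemma \ref{lem:star}, $P\in K$, and $\xi=\widehat P$. By Step 1,
\begin{equation}\label{eq:crit}
\Theta_i(\lambda)=\theta(P)\qquad\text{if $\lambda$ is critical and }h_i(\lambda)\le0 .
\end{equation}

In view of \eqref{eq:crit}, we only have to show that $\Theta_i(\lambda)=\Theta_*(\lambda)$ when $\lambda\in R$ and $h_i(\lambda)\le0$. Put $\lambda^s=(1-s)\lambda+s\delta_i$. For $0\le s\le1$ we have $q(\lambda^s)\le0$ and $h_i(\lambda^s)=(1-s)h_i(\lambda)\le0$. Let $s_0>0$ be the first $s$ with $\lambda^s\notin R$, or $s_0=1$ if there is none. In both cases $\lambda^{s_0}$ is critical. On $[0,s_0)$ the function $\Theta_i(\lambda^s)-\Theta_*(\lambda^s)$ is continuous with values in $2\pi\Z$, hence constant. Choose an index $l$ and a sequence $s_\nu\uparrow s_0$ with $h_l(\lambda^{s_\nu})<0$. Letting $\nu\to\infty$, we see that the constant equals $\Theta_i(\lambda^{s_0})-\Theta_l(\lambda^{s_0})$, which is zero by \eqref{eq:crit}. So $\mathbf B$ is good.

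\smallskip
\noindent\emph{Step 3. The set $S=\{Pe_1:(P,d)\in\mathcal C,\ d\le\det P\}$ does not surround the origin.}

Let $\mathcal C^-=\{\xi\in\mathcal C:q(\xi)\le0\}$. By \eqref{eq:sum}, each $\xi\in\mathcal C^-$ belongs to an admissible pair. A continuous surjection between compact metric spaces is a quotient map, so by Step 2 the function $\Theta$ descends to a continuous function on $\mathcal C^-$. The fibers of the map $\mathcal C^-\to S$, $(P,d)\mapsto Pe_1$, are convex, because $\det P$ is linear in the second column of $P$. On each fiber $\Theta$ takes values in a coset of $2\pi\Z$, so it is constant there. Thus $\Theta$ descends to a continuous branch of the argument on the compact set $S\subset\C\setminus\{0\}$.

\smallskip
\noindent\emph{Step 4. Construction of the path.}

We claim that for every $y\notin S$ there is a matrix $A$ with $Ae_1=y$ and $\det(B-A)>0$ for all $B\in K$. This is a separation argument of the kind used to extend monotone sets \cite{DF}. Write $u\wedge w$ for the determinant of the matrix with columns $u,w$. The compact convex set
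$$
\mathcal D=\{(Pe_1-y,\ d-y\wedge Pe_2):(P,d)\in\mathcal C\}\subset\R^2\times\R
$$
does not meet the half-line $\{0\}\times(-\infty,0]$, since $y\notin S$. Hence some linear functional $(u,\tau)\mapsto\alpha\tau-u\wedge w$, with $\alpha\ge0$, is positive on $\mathcal D$. By compactness we may increase $\alpha$ slightly, and then normalize so that $\alpha=1$. If $A$ has columns $y,w$, then
$$
\det(B-A)=\det B-y\wedge Be_2-(Be_1-y)\wedge w>0\qquad(B\in K),
$$
as claimed.

Let $G$ be the unbounded component of $\C\setminus S$, and consider the open set
$$
\mathcal U=\{A:\ Ae_1\in G,\ \det(B-A)>0\text{ for all }B\in K\}.
$$
The map $A\mapsto Ae_1$ from $\mathcal U$ to $G$ is open, is onto by the claim, and has convex fibers. Therefore $\mathcal U$ is connected, and so path connected. It contains $0$ by Step 3, and it contains $-tI$ for all $t\ge T$ if $T$ is large. Let $-A_t$ run in $\mathcal U$ from $0$ to $-TI$ for $0\le t\le T$, and put $A_t=tI$ for $t\ge T$. This proves (a).
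\end{proof}

\begin{cor}\label{cor:plane}
Let $M$ and $N$ be $C^1$ surfaces and let $f:M\to N$ be Lipschitz near $x$. Then $f$ is free at $x$ if and only if $\partial_{rc}f(x)$ has maximal rank and, for some nonzero $v\in T_xM$, the set $\partial_{rc}f(x)v$ does not surround the origin of $T_{f(x)}N$.
\end{cor}

\begin{proof}
The functions $B\mapsto\pm\det(B+A_t)$ are rank-one convex. By Lemma \ref{lem:free}(1), a compact set is therefore free if and only if its rank-one convex hull is free. Now use Proposition \ref{prop:ess}, Lemma \ref{lem:conn} and Theorem \ref{thm:plane}.
\end{proof}

\section{Covering maps and global inversion}

We return to arbitrary dimension, and deal first with local inversion. A mapping $F$ is \emph{discrete} if its fibers are discrete. Its local index $i(a,F)$ is then the Brouwer degree $\deg(F,D,F(a))$ for small balls $D$ centered at $a$. If $D$ is any ball compactly contained in the domain and $y\notin F(\partial D)$, then
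\begin{equation}\label{eq:deg}
\deg(F,D,y)=\sum_{a\in D\cap F^{-1}(y)}i(a,F).
\end{equation}

For Lipschitz mappings, the next lemma belongs to the theory of bounded length distortion of Martio and V\"ais\"al\"a \cite{MV}. A form of (2), with a constant depending on the index, is proved in \cite[Lemma 12]{KO} for mappings already known to be discrete and open; see also \cite{KOR}. We give a direct proof, valid for arbitrary norms.

\begin{lem}\label{lem:exp}
Let $\|\cdot\|$ and $\|\cdot\|'$ be norms on $\R^n$, let $\Omega\subset\R^n$ be open, and let $F\in W^{1,n}_{\loc}(\Omega,\R^n)$ be continuous. Suppose that, for some $c>0$ and almost every $z$, we have $\det dF(z)>0$ and $\|dF(z)v\|'\ge c\|v\|$ for all $v$. Then, for every $a\in\Omega$:
\begin{enumerate}
\item $F$ is open and discrete, and $i(a,F)\ge1$;
\item $\|F(z)-F(a)\|'\ge c\|z-a\|$ for all $z$ close enough to $a$;
\item if $i(a,F)=1$, then $F$ is a local homeomorphism at $a$, and its local inverse is $1/c$-Lipschitz near $F(a)$.
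\end{enumerate}
\end{lem}

\begin{proof}
Rescaling a norm, we assume $c=1$. Balls for the two norms are denoted by $B$ and $B'$. Let $\mu$ be the locally finite measure $\det dF(z)\,dz$. Let $w\in\R^n$ and $\eta\in C_c^\infty(\R^n)$. If $F$ is smooth, Piola's identity shows that the field $\eta(F)\adj(dF)w$ has divergence $(d\eta(F)w)\det dF$. The mollifications of $F$ converge locally uniformly and in $W^{1,n}_{\loc}$, so in general
\begin{equation}\label{eq:piola}
\int u\,d\eta(F)w\,d\mu=-\int\eta(F)\,du\,(dF)^{-1}w\,d\mu
\end{equation}
for every Lipschitz function $u$ with compact support in $\Omega$.

Let $r=\|w\|'$ and suppose that $\overline B(a,\rho+r)\subset\Omega$. For small $\varepsilon>0$, take a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon,\infty)$. Put $u_t(z)=\chi(\|z-a\|-\rho-tr)$ for $0\le t\le1$. Since $\|(dF)^{-1}w\|\le r$, we have $|du_t(dF)^{-1}w|\le\partial_tu_t$ almost everywhere. If $\eta\ge0$, then \eqref{eq:piola} gives
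$$
\frac{d}{dt}\int u_t\,\eta(F-tw)\,d\mu=\int\big(\partial_tu_t+du_t(dF)^{-1}w\big)\,\eta(F-tw)\,d\mu\ge0 .
$$
Comparing $t=0$ with $t=1$ and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:transport}
\int_{\overline B(a,\rho)}\eta(F)\,d\mu\le\int_{\overline B(a,\rho+\|w\|')}\eta(F-w)\,d\mu .
\end{equation}

Choose $\eta$ positive at $F(a)$ and supported in $B'(F(a),\rho)$. The left side is positive, so there is $z\in\overline B(a,\rho+\|w\|')$ with $\|F(z)-F(a)-w\|'<\rho$. Letting $\rho\to0$, we get by compactness
\begin{equation}\label{eq:open}
F(\overline B(a,r))\supset\overline{B'}(F(a),r)\qquad\text{whenever }\overline B(a,r)\subset\Omega .
\end{equation}
In particular $F$ is open. A continuous open mapping of class $W^{1,n}_{\loc}$ sends null sets to null sets \cite{MM}, so the area formula holds for $F$.

Suppose that $\overline B(a,2r)\subset\Omega$ and that $k$ distinct points of $B(a,r)$ have the same image $y$. By openness, every point of some neighborhood of $y$ has at least $k$ preimages in $B(a,r)$. Take $\eta\ge0$ supported in that neighborhood, with $\int\eta=1$. By the area formula and \eqref{eq:transport},
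$$
k\le\int_{\overline B(a,2r)}\eta(F-w)\,d\mu\qquad\text{for all }w\in B'(0,r).
$$
Integration in $w$ yields $k\operatorname{vol}(B'(0,r))\le\mu(\overline B(a,2r))$. Hence $F$ is discrete. If $D$ is a small ball about $a$, then $i(a,F)=\int_D\eta(F)\,d\mu$ for every $\eta$ of integral $1$ supported close enough to $F(a)$. Indeed, this is the integral formula for the degree, which passes to the limit under mollification. Taking $\eta\ge0$ with $\eta(F(a))>0$ completes the proof of (1).

For (2), choose $r$ so that $\overline B(a,2r)\subset\Omega$ contains no preimage of $F(a)$ other than $a$. Let $\|z-a\|<r$ and $s=\|F(z)-F(a)\|'<r$. By \eqref{eq:open}, the ball $\overline B(z,s)$ contains a preimage of $F(a)$, which must be $a$.

If $i(a,F)=1$ and $D$ is a small ball about $a$, then (1) and \eqref{eq:deg} show that each $y$ near $F(a)$ has exactly one preimage $g(y)$ in $D$. Applying \eqref{eq:open} at $a$, and then at $g(y)$, we get $\|g(y)-g(y')\|\le\|y-y'\|'$ for $y,y'$ near $F(a)$. This proves (3).
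\end{proof}

We now follow the index along the path in Definition \ref{def:free}. This idea is due to Kirchheim and Sz\'ekelyhidi \cite{KS}, and was used for $A_t=tI$ in \cite[Lemma 13]{KO}.

\begin{prop}\label{prop:local}
Let $M$ and $N$ be $C^1$ manifolds of dimension $n$. If $f\in W^{1,n}_{\loc}(M,N)$ is free at $x$, then $f$ is a local homeomorphism at $x$, and its local inverse is Lipschitz near $f(x)$.
\end{prop}

\begin{proof}
Let $F:\Omega\to\R^n$ be a representative of $f$ such that $K=[dF]_\Omega$ is free, with path $(A_t)$, and let $a=\varphi(x)$. We use Euclidean norms. By Lemma \ref{lem:free}(1), after composing $F$ and $A_t$ with a reflection if necessary, each mapping $F_t(z)=F(z)+A_tz$ satisfies the hypotheses of Lemma \ref{lem:exp}, with $c_t=\cn{K+A_t}$. Thus $|F_t(z)-F_t(a)|\ge c_t|z-a|$ near $a$. If $\|A_s-A_t\|<c_t$, the linear homotopy between $F_t-F_t(a)$ and $F_s-F_s(a)$ has no zeros in a punctured neighborhood of $a$. Hence $i(a,F_t)$ is locally constant in $t$, and so it is constant.

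Fix a ball $D$ about $a$ with closure in $\Omega$. For large $t$ we have $\det A_t>0$ and $|A_t(z-a)|>|F(z)-F(a)|$ on $\partial D$, so $\deg(F_t,D,F_t(a))=1$. All indices of $F_t$ are positive, so $i(a,F_t)=1$ by \eqref{eq:deg}. Therefore $i(a,F)=1$, and Lemma \ref{lem:exp}(3) applies.
\end{proof}

As in \cite{JMS}, a $C^1$ Finsler manifold is a $C^1$ manifold with a norm on each tangent space, depending continuously on the point. If $M$ is connected, $d_M$ denotes the associated length distance. Every chart $\varphi$ at $x$ is $(1+\varepsilon)$-bi-Lipschitz on a small enough neighborhood of $x$, when $\R^n$ carries the norm that makes $d\varphi(x)$ an isometry \cite[Lemma 3.8]{JMS}. We write $\Hau^s$ for Hausdorff measure, and
$$
D_x^-f=\liminf_{x'\to x}\frac{d_N(f(x'),f(x))}{d_M(x',x)} .
$$
The following is our main result.

\begin{thm}\label{thm:main}
Let $M$ and $N$ be connected $C^1$ Finsler manifolds of dimension $n\ge2$, with $M$ complete, and let $f\in W^{1,n}_{\loc}(M,N)$. Suppose that:
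\begin{itemize}
\item[(F)] $f$ is free at every point outside a set $E$ with $\Hau^{n-2}(E)=\Hau^{n-2}(f(E))=0$;
\item[(H)] there are $x_0\in M$ and a continuous function $m:[0,\infty)\to(0,\infty)$ such that
$$
\int_0^\infty m(t)\,dt=\infty\quad\text{and}\quad\cn{df(x)}\ge m(d_M(x_0,x))\ \text{ for almost every }x .
$$
\end{itemize}
Then $f$ is a covering map. Its local inverses are locally Lipschitz, and $D^-_xf\ge m(d_M(x_0,x))$ for every $x\in M$.
\end{thm}

\begin{proof}
We may take $E$ to be the closed set of points at which $f$ is not free. Fix $x\in M$ and $0<c<m(d_M(x_0,x))$. Take charts $\varphi$ at $x$ and $\psi$ at $f(x)$, and let $\|\cdot\|$ and $\|\cdot\|'$ be the norms on $\R^n$ that make $d\varphi(x)$ and $d\psi(f(x))$ isometries. By (H) and continuity, the representative $F$ satisfies $\|dF(z)v\|'\ge c\|v\|$ almost everywhere on a small ball $\Omega$ about $\varphi(x)$.

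Let $E'\subset\Omega$ correspond to $E$. It is relatively closed and $\Hau^{n-1}$-null, so $\Omega\setminus E'$ is connected and has full measure. By Lemma \ref{lem:free}(1), the sign of $\det dF$ is almost everywhere constant near each point of $\Omega\setminus E'$. So we may assume that $\det dF>0$ almost everywhere in $\Omega$. By Lemma \ref{lem:exp}, $F$ is discrete and open. By Proposition \ref{prop:local}, its branch set $B_F$, where it fails to be a local homeomorphism, lies in $E'$. Now a continuous discrete open mapping of a domain of $\R^n$ into $\R^n$ with $B_F\ne\emptyset$ satisfies $\Hau^{n-2}(F(B_F))>0$; see \cite{MRV} or \cite[III.5.3]{Ric} (for $n=2$ this is trivial). Hence $B_F=\emptyset$, and every index of $F$ equals $1$. Parts (2) and (3) of Lemma \ref{lem:exp} show that $D_x^-f\ge c$ and that the local inverse is Lipschitz. This proves the last sentence of the statement.

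Next we show that an $L$-Lipschitz path $\sigma:[0,1]\to N$ can be lifted from any preimage of $\sigma(0)$. Let $\gamma:[0,b)\to M$, $b\le1$, be a partial lift, and put $\rho(t)=d_M(x_0,\gamma(t))$. Then $\gamma$ is locally Lipschitz, and
\begin{equation}\label{eq:speed}
\limsup_{s\to t}\frac{d_M(\gamma(s),\gamma(t))}{|s-t|}\le\frac{L}{m(\rho(t))}\qquad(0\le t<b).
\end{equation}
Thus $m(\rho)|\rho'|\le L$ almost everywhere, and $\int_{\rho(0)}^{\rho(t)}m\le L$. By (H), $\rho$ is bounded, so $m(\rho)$ has a positive lower bound. By \eqref{eq:speed}, $\gamma$ is Lipschitz, and it has a limit at $b$ because $M$ is complete. Since $f$ is a local homeomorphism, it follows that the maximal lift is defined on $[0,1]$.

In particular $f$ is onto. Let $V$ be a coordinate ball centered at $y\in N$. For $x\in f^{-1}(y)$ and $y'\in V$, let $g_x(y')$ be the endpoint of the lift from $x$ of the radial segment from $y$ to $y'$. Lifts through a local homeomorphism are unique and depend continuously on the path. So $g_x$ is a continuous section of $f$ over $V$, and its image is open. Lifting the reversed segments, we see that each point of $f^{-1}(V)$ lies in exactly one of the sets $g_x(V)$. Thus $V$ is evenly covered.
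\end{proof}

\begin{rem}
Theorem \ref{thm:main} contains \cite[Theorem 4.3]{JMS} for $n\ge2$. Under the hypotheses of that theorem, (F) holds with $E=\emptyset$ by Proposition \ref{prop:ess}. The function $m_0(t)=\inf\{\cn{\partial f(x)}:d_M(x_0,x)\le t\}$ is nonincreasing and has divergent integral, so (H) holds with $m(t)=\int_t^{t+1}m_0$. Likewise, \eqref{eq:KO} and (H) together imply (F), by Lemma \ref{lem:free}(4). The theorems of \cite{KO,KOR} also allow degenerate differentials, which (H) excludes.
\end{rem}

Combining Theorem \ref{thm:main} with Theorem \ref{thm:plane} and Corollary \ref{cor:plane}, we obtain the announced result for surfaces.

\begin{thm}\label{thm:surf}
Let $M$ and $N$ be connected $C^1$ Finsler surfaces, with $M$ complete, and let $f:M\to N$ be a locally Lipschitz mapping satisfying {\rm(H)}. Suppose that, for every $x\in M$, the set $\partial_{rc}f(x)$ has maximal rank and one of the following equivalent conditions holds:
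\begin{enumerate}
\item $\partial_{rc}f(x)$ can be contracted to a point within the invertible maps;
\item $\partial_{rc}f(x)v$ does not surround the origin, for some nonzero $v\in T_xM$.
\end{enumerate}
Then $f$ is a locally bi-Lipschitz covering map.
\end{thm}

By Proposition \ref{prop:local}, the same assumptions on $\partial_{rc}f(x)$ at a single point make $f$ bi-Lipschitz near that point, which extends Clarke's theorem in the plane. As usual, covering theorems lead to global inversion.

\begin{cor}\label{cor:homeo}
If $N$ is simply connected in Theorem \ref{thm:main} or Theorem \ref{thm:surf}, then $f$ is a homeomorphism with locally Lipschitz inverse.
\end{cor}

The spectral criterion \cite[Theorem 4.5]{JMS} improves accordingly.

\begin{cor}
Let $f:\R^n\to\R^n$ be Lipschitz, and free at $\Hau^{n-2}$-almost every point. Let $s:[0,\infty)\to(0,\infty)$ be continuous, with $\int_0^\infty s=\infty$. If, for almost every $x$, all the eigenvalues $\lambda$ of $df(x)$ satisfy $|\lambda|^n\ge s(|x|)$, then $f$ is a homeomorphism.
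\end{cor}

\begin{proof}
An $L$-Lipschitz mapping preserves $\Hau^{n-2}$-null sets, and almost everywhere $\cn{df(x)}\ge L^{1-n}|\det df(x)|\ge L^{1-n}s(|x|)$. Apply Corollary \ref{cor:homeo}.
\end{proof}

We finish with three examples. The first shows that curved paths are needed.

\begin{exa}
Regard $\gamma(s)=e^{(2+i)s}$ as a conformal $2\times2$ matrix. Put $T_a=\diag(a,1)$ and
$$
K_0=\{\gamma(s)T_a:\ |s|\le\pi,\ a\in\{1,4\}\}.
$$
For $\zeta\in\C$, the matrix $T_a+\zeta$ is singular only if $\zeta$ lies on the circle with diameter $[-a,-1]$. The spiral $\gamma(\R)$ misses these circles, since $\operatorname{Re}\gamma(s)>0$ when $1\le|\gamma(s)|\le4$. So $K_0$ is free, with $A_t=\gamma(\log t)$. Let $f=\sigma\circ g$, where
$$
\sigma(z)=\gamma\big(\pi\sin(\varepsilon\log|z|)\big)z,\quad\sigma(0)=0,\qquad g(x_1,x_2)=(\max\{x_1,4x_1\},x_2).
$$
Then $f$ is Lipschitz and $\dist(df,K_0)=O(\varepsilon)$ uniformly. By Lemma \ref{lem:free}(2) and Corollary \ref{cor:plane}, Theorems \ref{thm:main} and \ref{thm:surf} apply for small $\varepsilon>0$, with $m$ constant.

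The derivative $\partial f/\partial x_2$ is continuous off the origin. On the $x_1$-axis it takes each of the values $\gamma(s)e_2$, $|s|\le\pi$, arbitrarily close to $0$. Hence $\partial_ef(0)e_2$ meets every half-line issuing from the origin. It follows that $\partial f(0)$ does not have maximal rank. Moreover, for each invertible $C$ there are $B\in\partial_ef(0)$ and $t>0$ with $(B+tC)e_2=0$. So no straight path works, and \eqref{eq:KO} fails near $0$ in all charts. Finally, $df$ jumps across the $x_2$-axis, and $\partial_ef(0)$ contains a pair $B$, $BT_4$. Thus $f\notin W^{2,2}_{\loc}$, and its distortion near $0$ is at least $2$ in all charts, so the criteria of \cite{HK,KLT} do not apply either. The product of $f$ with the identity of $\R^{n-2}$ satisfies the hypotheses of Theorem \ref{thm:main}, but not those of \cite[Theorem 4.3]{JMS}.
\end{exa}

\begin{exa}\label{ex:wind}
The winding map $w(z)=z^2/|z|$ satisfies (H) with $m=1$. Its Jacobian is $2$, so $\partial_{rc}w(z)\subset\{\det=2\}$ has maximal rank at every point. Therefore the topological condition in Theorem \ref{thm:surf} cannot be dropped, even at one point. The product of $w$ with the identity of $\R^{n-2}$ is free outside $E=\{0\}\times\R^{n-2}$, which it maps onto itself. So in (F) zero measure cannot be replaced by locally finite measure.
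\end{exa}

The last example uses staircase laminates, a device introduced by Faraco \cite{Far}; see also \cite{AFS}.

\begin{prop}
For every $n\ge2$ and $1\le p<n$ there is a continuous mapping $f\in W^{1,p}_{\loc}(\R^n,\R^n)$ such that $[df]_{\R^n}$ is free, and in particular {\rm(H)} holds with $m$ constant, but $f$ is not injective on any neighborhood of $0$.
\end{prop}

\begin{proof}
Choose $\delta>0$ so small that $\vartheta=\big(\frac{1+\delta}{2+\delta}\big)^n$ satisfies $2^p\vartheta<1$. For $1\le j\le n$ let
$$
D_j=\diag(2,\dots,2,-\delta,1,\dots,1),
$$
with $-\delta$ in the $j$-th place. Let $C$ be the permutation matrix of an $n$-cycle, with the sign of one entry changed if necessary so that $\det C=-1$. Then $\det(D_j+tC)=\det D_j-t^n<0$ for $t\ge0$. Hence there is $c>0$ with $\cn{D_j+tC}\ge2c$ for all $j$ and $t\ge0$. Let $\mathcal O$ be the closed $c$-neighborhood of $\{D_1,\dots,D_n\}$. The closed set $K=\bigcup_{k\ge0}2^k\mathcal O$ satisfies $\cn{K+tC}\ge c$ for all $t\ge0$, so it is free.

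Split the diagonal entries of $I$, one after another, according to $1=\frac1{2+\delta}(-\delta)+\frac{1+\delta}{2+\delta}\,2$. This exhibits $I$ as the barycenter of a laminate of finite order with atoms $D_1,\dots,D_n,2I$, in which $2I$ has weight $\vartheta$. By \cite[Lemma 3.2]{MS}, for each bounded open set $W$ and each small $\varepsilon>0$ there is a Lipschitz map $u:\overline W\to\R^n$ with the following properties. It is affine on each of countably many disjoint open pieces which fill almost all of $W$; it is the identity on $\partial W$ and is uniformly $\varepsilon$-close to the identity; on each piece $du$ is $\varepsilon$-close to one of the atoms; and the pieces corresponding to $2I$ have total measure $\vartheta\operatorname{vol}(W)$.

Start with $f_0(x)=(\max\{x_1,-\delta x_1\},x_2,\dots,x_n)$, whose differential is $D_1$ for $x_1<0$ and $I$ for $x_1>0$. Its \emph{active pieces} are the open unit cubes of the integer grid in $\{x_1>0\}$. On each active piece $W$ of $f_{k-1}$ we have $f_{k-1}(x)=Gx+b$. Put $f_k=Gu+b$ there, with $u$ as above for $\varepsilon=\varepsilon_k$, and put $f_k=f_{k-1}$ elsewhere. The active pieces of $f_k$ are those on which $du$ is close to $2I$. They have measure $\vartheta^k$ in each of the initial cubes, and on them
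$$
df_k=G_1\cdots G_k,\qquad\|G_l-2I\|<\varepsilon_l .
$$
On the other new pieces $df_k=G_1\cdots G_{k-1}D$, with $\|D-D_j\|<\varepsilon_k$ for some $j$.

Take $\varepsilon_k=4^{-k}\varepsilon_0$ with $\varepsilon_0$ small. Then the products of the first kind have norm at most $2^{k+1}$, and those of the second kind belong to $2^{k-1}\mathcal O$. Consequently $|f_k-f_{k-1}|\le2^{-k}$, and on each initial cube $Q$
$$
\int_Q\|df_k-df_{k-1}\|^p=O\big((2^p\vartheta)^k\big).
$$
So $f_k$ converges uniformly and in $W^{1,p}_{\loc}$ to a continuous mapping $f$. Almost every point eventually leaves the active pieces, and hence $df\in K$ almost everywhere. The $x_1$-axis meets no active piece, so $f=f_0$ on it. Therefore $f(\delta te_1)=f(-te_1)$ for all $t>0$.
\end{proof}

\end{document}
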